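# Proper Learning of Exponential Sums: Approximation at the Exact Order and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential fitting asks for the sum of $k$ complex exponentials that is closest to a given sequence of length $n$. Prony's method solves the noiseless problem from $2k$ samples. Under arbitrary noise, known efficient algorithms either assume separated frequencies or return more than $k$ terms. For each of the three standard signal models, we determine whether a polynomial-factor approximation with only $k$ terms can be found efficiently.

For damped exponentials, we give a reweighted least-squares algorithm with factor $O(\sqrt{k\log 2k})$, independent of $n$. It also fits linear dynamical systems driven by arbitrary inputs. For undamped exponentials with nonnegative amplitudes, we obtain a polynomial factor through a robust Carathéodory–Fejér theorem. For undamped exponentials with unrestricted amplitudes, that is, Fourier-sparse signals, we prove NP-hardness even for exponential factors and even when $k+k^{1-\varepsilon}$ terms are allowed.

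## 1 Introduction

In the *exponential fitting* problem we are given $y=(y_0,\dots,y_{n-1})\in\mathbb C^n$ and an order $1\le k<n$. We seek a sequence

$$x_t=\sum_{j=1}^k a_jz_j^t,\qquad t=0,\dots,n-1, \tag{1}$$

that minimizes the Euclidean error $\|y-x\|$. The $z_j$ are called *nodes* and the $a_j$ *amplitudes*. Three classes of such sequences are in common use.

- The *damped* class $\mathcal D_k$ allows all complex nodes and amplitudes. As usual, we include every sequence that obeys a nontrivial linear recurrence of order $k$. Fitting this class is Hankel structured low-rank approximation, a basic problem in system identification [1].
- The *Fourier-sparse* class $\mathcal F_k$ requires $|z_j|=1$. It models off-grid sparse recovery and super-resolution [2, 3].
- The *positive* class $\mathcal M_k$ requires $|z_j|=1$ and $a_j\ge0$. Its elements are the first columns of positive semidefinite (PSD) Toeplitz matrices of rank at most $k$. These are the low-rank stationary covariances [4, 5].

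We write $E(\mathcal X)=\inf_{x\in\mathcal X}\|y-x\|$. An algorithm is *proper* for $\mathcal X$ if it outputs some $\hat x\in\mathcal X$. It has *factor* $\gamma$ if $\|y-\hat x\|\le\gamma E(\mathcal X)$ for every $y$. Such an algorithm recovers any $x\in\mathcal X$ from $y=x+g$ with error at most $(\gamma+1)\|g\|$, whatever the noise $g$.

All three problems are non-convex. The usual heuristics reweight a linearized least-squares problem [6, 7], and have no global approximation guarantee. Exact methods are available for $k=1$ [8], while algebraic methods for general $k$ face exponentially many critical points [9]. Matrix pencil methods are stable when the nodes are separated [2]. The Adamyan–Arov–Krein theorem [10] gives optimal approximants of order $k$, but it concerns infinite Hankel operators in the spectral norm.

Separation can be avoided by enlarging the model. Chen, Kane, Price and Song [3] learn Fourier-sparse signals to within a constant times the noise, plus a relative error $\delta$, using $\mathrm{poly}(k,\log(1/\delta))$ terms. Li, Liu and Moitra [11] reduce the number of terms to $k$ times polylogarithmic factors, also with an additive error. Kapralov et al. [5] approximate PSD Toeplitz matrices by Toeplitz matrices of rank $\tilde O(k\log(1/\delta)/\varepsilon)$, with factor $1+\varepsilon$ in the Frobenius norm and an additive error. See [12] for PSD Hankel matrices. These results leave open whether the additional terms are necessary for an efficient algorithm.

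We answer this question for all three classes. Our contributions are:

1. A proper polynomial-time algorithm for $\mathcal D_k$ with factor $O(\sqrt{k\log 2k})$. It extends to single-output linear systems observed along one trajectory, with no assumption on the poles, the input or the noise.
2. A proper polynomial-time algorithm for $\mathcal M_k$ with factor $O(kn^5)$. In particular, a PSD Toeplitz matrix that is close to rank $k$ is close to a PSD Toeplitz matrix of rank at most $k$, without any eigenvalue gap.
3. A proof that proper approximation for $\mathcal F_k$ is NP-hard, even with factor $2^{\mathrm{poly}(n)}$ and with $k^{1-\varepsilon}$ additional terms. Deciding whether $y\in\mathcal F_k$ is NP-hard as well.

Since $\mathcal M_k\subset\mathcal F_k\subset\mathcal D_k$, the hard class lies between two tractable ones. We do not claim that our two approximation factors are optimal.

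## 2 Method

Let $\mathbb T$ be the unit circle and $\mathcal P_d$ the polynomials of degree at most $d$. We identify a polynomial with its coefficient vector, whose $\ell_1$ and $\ell_2$ norms are $\|\cdot\|_1$ and $\|\cdot\|$. Running times of our algorithms count exact arithmetic operations, with random sampling and eigenvalue computations as primitives.

We begin with the damped class. For $q\in\mathcal P_k$ put

$$q\star x=\Big(\sum_{j=0}^kq_jx_{t-j}\Big)_{t=k}^{n-1},\qquad \mathcal D_k=\{x:\ q\star x=0\text{ for some }q\neq0\}.$$

Fix $\alpha\in\mathbb T$ and let $\Omega=\{\omega:\omega^n=\alpha\}$. The transform $\tilde e(\omega)=n^{-1/2}\sum_te_t\omega^t$, $\omega\in\Omega$, is unitary. Reducing $q(z)e(z)$ modulo $z^n-\alpha$ leaves its coefficients of degrees $k,\dots,n-1$ unchanged. Hence

$$\tilde r=q\,\tilde e\ \text{ on }\Omega\quad\Longrightarrow\quad (r_t)_{t\ge k}=q\star e. \tag{2}$$

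Consider the linear space

$$\mathcal Z=\{(q,r)\in\mathcal P_k\times\mathbb C^n:\ (r_t)_{t\ge k}=q\star y\}. \tag{3}$$

By (2), any $(q,r)\in\mathcal Z$ such that $q$ has no zero in $\Omega$ yields a feasible sequence $y-e\in\mathcal D_k$, where $\tilde e=\tilde r/q$. Its squared error is $\sum_\omega|\tilde r(\omega)|^2/|q(\omega)|^2$.

We replace the factors $1/|q(\omega)|^2$ by weights $w_\omega>0$, and define a Hermitian matrix $A_w$ by

$$q^HA_wq=\min_{r:\,(q,r)\in\mathcal Z}\ \sum_{\omega\in\Omega}w_\omega|\tilde r(\omega)|^2. \tag{4}$$

The minimizer $r=R_wq$ is linear in $q$. The matrix $A_w$ is singular exactly when $y$ itself is feasible, in which case we return $y$. Otherwise, define the *score*

$$S_w(\omega)=\frac{\min\{q^HA_wq:\ q(\omega)=1\}}{w_\omega}=\frac1{w_\omega\, u^TA_w^{-1}\bar u},\qquad u=(1,\omega,\dots,\omega^k)^T. \tag{5}$$

> **Algorithm 1: damped exponentials**
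> 1. Draw $\alpha\in\mathbb T$ uniformly and set $w\equiv1$.
> 2. Repeat $16nk$ times: record $w$, then double the weight of a point with the largest score.
> 3. Select the recorded $w$ that minimizes $\max_\omega S_w(\omega)$.
> 4. Draw a circular complex Gaussian $q$ with covariance $A_w^{-1}$, and set $r=R_wq$.
> 5. Return $\hat x=y-e$, where $\tilde e=\tilde r/q$.

Each iteration costs $O(nk^2)$ operations. Almost surely $q$ has $k$ distinct nonzero roots outside $\Omega$, so $\hat x$ has the form (1). The output may be complex even when $y$ is real.

The classical iterations [6, 7] compute their weights from a single denominator $q$. Algorithm 1 uses the whole matrix $A_w^{-1}$, in the manner of Tyler's estimator [13]. Related ideas are the relaxation of squared denominators in model reduction [14] and Gaussian rounding for homogeneous quadratic constraints [15].

We turn to the positive class. Put $v(z)=(1,z,\dots,z^{n-1})^T$, and $T_\mu=\int vv^H\,d\mu$ for a measure $\mu$ on $\mathbb T$. We use two known results.

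- **Carathéodory–Fejér [4, 16].** Every PSD Toeplitz matrix of rank $r$ equals $T_\mu$ for a positive measure $\mu$ with $r$ atoms. Such a measure can be found by eigenvalue computations.
- **Column selection [17].** Given a matrix $X$, one can deterministically select $k$ columns in polynomial time such that the squared Frobenius error of projecting $X$ onto their span is at most $(k+1)\sum_{j>k}\sigma_j(X)^2$.

The second result is stated for real matrices. It applies to the vectors $v(z)$ because their Gram matrix becomes real after they are multiplied by unimodular scalars.

Pisarenko's method [4] subtracts the smallest eigenvalue of a Toeplitz matrix and obtains at most $n-1$ atoms. We first add $n-1-k$ artificial atoms, which we call *decoys*. Each decoy will capture one of Pisarenko's atoms, leaving at most $k$.

> **Algorithm 2: PSD Toeplitz matrices**
>
> *Input:* a PSD Toeplitz matrix $T$ of rank greater than $k$.
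> 1. Write $T=T_\mu$ with $\mu=\sum_j\mu_j\delta_{z_j}$. Apply column selection to the vectors $\sqrt{\mu_j}\,v(z_j)$. Let $\Theta$ be the $k$ selected nodes and $J$ the squared projection error.
> 2. Put $m=n-1-k$. Find $\xi_1,\dots,\xi_m\in\mathbb T$ and $\ell_1,\dots,\ell_m\in\mathcal P_{n-2}$ vanishing on $\Theta$, with $\ell_j(\xi_i)=\delta_{ij}$ and $\max_{\mathbb T}|\ell_j|\le4$.
> 3. Let $T'=T+10^4n^2J\sum_jv(\xi_j)v(\xi_j)^H$. Write $T'-\lambda_{\min}(T')I=T_\nu$, where $\nu$ has at most $n-1$ atoms.
> 4. Delete the atoms of $\nu$ at distance less than $1/(10n)$ from a decoy. Return the remaining measure $\hat\nu$.

### 2.1 Systems with inputs

For a given subspace $V\subseteq\mathbb C^{n-k}$, let

$$\mathcal D_k(V)=\{x:\ q\star x\in V\text{ for some }q\ne0\}.$$

Algorithm 1 applies to this class once the condition in (3) is replaced by $(r_t)_{t\ge k}-q\star y\in V$.

For an input sequence $g$, take $V=\{b\star g:b\in\mathcal P_k\}$. Then $\mathcal D_k(V)$ consists of the responses to $g$ of all difference equations of order $k$, with free initial conditions. Several inputs are handled by adding their subspaces. Fitting this class is the output-error identification problem. Global guarantees for gradient descent on this problem are known for random inputs under conditions on the poles [18].

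## 3 Theoretical results

### 3.1 Approximation guarantees

Why should the scores be informative? The smallest score bounds the optimum from below, and the largest controls the Gaussian solution.

**Proposition.** *Let $E=E(\mathcal D_k(V))>0$, let $w$ be any positive weights, and draw $(q,r)$ as in step 4 of Algorithm 1. Then*

$$\min_\omega S_w(\omega)\le E^2,\qquad \Phi(w):=\sum_\omega\frac{\mathbb E|\tilde r(\omega)|^2}{\mathbb E|q(\omega)|^2}\le(k+1)\max_\omega S_w(\omega).$$

*Proof.* The class $\mathcal D_k(V)$ is closed, since $q$ can be normalized to the unit sphere. Let $y-e_\circ$ be an optimal sequence, with recurrence $q_\circ\neq0$. By (2), the choice $\tilde r=q_\circ\tilde e_\circ$ is feasible in (4). Therefore, for every $\omega$,

$$S_w(\omega)\,w_\omega|q_\circ(\omega)|^2\le q_\circ^HA_wq_\circ\le E^2\max_{\omega'}w_{\omega'}|q_\circ(\omega')|^2. \tag{6}$$

The maximum is positive because $k<n$. Taking $\omega$ to attain it proves the first claim.

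For the second, $\mathbb E|q(\omega)|^2=1/(w_\omega S_w(\omega))$ by (5), and $\sum_\omega w_\omega\mathbb E|\tilde r(\omega)|^2=\mathbb E\,q^HA_wq=k+1$. ∎

Doubling brings the largest score below $2E^2$, and passing from $\Phi$ to the actual error costs a logarithm. This gives our first theorem.

**Theorem 1.** *For every $y$, $k$ and $V$, Algorithm 1 returns $\hat x\in\mathcal D_k(V)$ such that, with probability at least $1/2$,*

$$\|y-\hat x\|^2\le32(k+1)\ln(64k)\,E(\mathcal D_k(V))^2.$$

Keeping the best of several runs makes the failure probability exponentially small. The next theorem treats the positive class.

**Theorem 2.** *Let $T$ be an $n\times n$ PSD Toeplitz matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. In deterministic polynomial time one can find a positive measure $\hat\nu$ on $\mathbb T$ with at most $k$ atoms such that*

$$\max_{s,t}|(T-T_{\hat\nu})_{st}|\le O(kn^3)\sum_{j>k}\lambda_j.$$

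*Consequently, for every $y\in\mathbb C^n$ one can find $\hat x\in\mathcal M_k$ with $\|y-\hat x\|\le O(kn^5)\,E(\mathcal M_k)$.*

### 3.2 Hardness

No comparable guarantee is possible once the amplitudes may change sign, unless $\mathrm P=\mathrm{NP}$. Here inputs are written in binary.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and an integer $C\ge1$. Given $y\in\mathbb Q(i)^n$, an integer $k$ with $n\ge k^C$, and a rational $\Delta>0$, it is NP-hard to distinguish between the following cases.*

- *Some $x\in\mathcal F_k$ with real amplitudes satisfies $\|y-x\|\le\Delta$.*
- *Every $x\in\mathcal F_{k'}$, where $k'=\lfloor k+k^{1-\varepsilon}\rfloor$, satisfies $\|y-x\|>2^{n^C}\Delta$.*

With fewer than $2k$ samples, even the noiseless problem is hard.

**Theorem 4.** *Given $y\in\mathbb Q(i)^n$ and $k$, it is NP-hard to decide whether $y\in\mathcal F_k$.*

Hardness of sparse approximation [19] and of Reed–Solomon decoding [20] relies on a finite dictionary chosen by the reduction. Here the dictionary is fixed and continuous, so the data must create the discrete choices. We use the fact that a real combination of $(u-1)^3$ and $(u+1)^3$ has only real roots precisely when one of its two coefficients vanishes.

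Our instances use numbers with polynomially many bits. The results therefore concern algorithms whose running time is polynomial in the logarithm of the accuracy, as in [3]. They do not exclude an additive error $\delta\|y\|$ in time polynomial in $1/\delta$. All proofs are in Appendix A.

## A Proofs

### A.1 Approximation guarantees

**Proof of Theorem 1.** Assume $E=E(\mathcal D_k(V))>0$, since otherwise the algorithm returns $y$. We use two lemmas, whose proofs follow.

**Lemma 5.** *With probability at least $7/8$, the weights selected in step 3 satisfy $\max_\omega S_w(\omega)<2E^2$.*

**Lemma 6.** *For fixed $\alpha$ and $w$, steps 4 and 5 give $\|e\|^2\le16\ln(64k)\,\Phi(w)$ with probability at least $5/8$.*

Both events occur with probability at least $1/2$. The Proposition then gives $\Phi(w)\le2(k+1)E^2$, and the theorem follows.

*Proof of Lemma 5.* Normalize the optimal recurrence so that $\max_{\mathbb T}|q_\circ|=1$. Initially,

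$$w_\omega|q_\circ(\omega)|^2\le1\quad\text{for all }\omega\in\Omega. \tag{7}$$

Suppose that (7) holds and $S_w(\omega)\ge2E^2$. Then (6) gives $2w_\omega|q_\circ(\omega)|^2\le1$, so doubling $w_\omega$ preserves (7).

Each iteration increases $\sum_\omega\log_2w_\omega$ by one. Thus, if every recorded $w$ has largest score at least $2E^2$, then

$$16nk\le B_\alpha:=\sum_{\omega\in\Omega}\log_2|q_\circ(\omega)|^{-2}.$$

Write $q_\circ=c\prod_j(z-\zeta_j)$. By Jensen's formula, the geometric mean of $|q_\circ|$ on $\mathbb T$ is $|c|\prod_j\max(1,|\zeta_j|)$. This is at least $2^{-k}$, because $|z-\zeta_j|\le2\max(1,|\zeta_j|)$ on $\mathbb T$.

The polynomial $q_\circ$ does not depend on $\alpha$, and $\Omega$ is a uniformly rotated grid. Hence $\mathbb EB_\alpha\le2nk$. Since $B_\alpha\ge0$, Markov's inequality proves the lemma. ∎

*Proof of Lemma 6.* Let $(q_1,r_1)$ and $(q_2,r_2)$ be independent copies of $(q,r)$. Let $(a,b)$ be uniform on the unit sphere of $\mathbb C^2$, independently of both. By Gaussian invariance we may take $(q,r)=a(q_1,r_1)+b(q_2,r_2)$.

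Almost surely $q_1$ and $q_2$ have no common zero. Condition on them, and define for $z\in\mathbb T$

$$U(z)=\frac{|q(z)|^2}{|q_1(z)|^2+|q_2(z)|^2},\qquad 
\Gamma(z)=\frac{\big(2\operatorname{Re}q_1\bar q_2,\ 2\operatorname{Im}q_1\bar q_2,\ |q_1|^2-|q_2|^2\big)}{|q_1|^2+|q_2|^2}\in S^2.$$

Expanding $|aq_1+bq_2|^2$ gives $U(z)=\frac12(1+s\cdot\Gamma(z))=\frac14\|s+\Gamma(z)\|^2$, where $s$ depends only on $(a,b)$ and is uniform on $S^2$. In particular, each $U(z)$ is uniform on $[0,1]$.

We first bound $U$ from below on the whole circle. For almost every $c\in S^2$, the numerator of $c\cdot\Gamma$ is a nonzero trigonometric polynomial of degree at most $k$, so it has at most $2k$ zeros. Crofton's formula says that the length of a spherical curve is $\pi$ times its expected number of intersections with a random great circle. Thus $\Gamma$ has length at most $2\pi k$, as observed in [21].

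Put $\varrho=1/(32k)$. The curve is covered by at most $\pi k/\varrho+1$ balls of radius $\varrho$ centered on it. A spherical cap of chordal radius $2\varrho$ has probability $\varrho^2$. So $-s$ lies within distance $\varrho$ of the curve with probability at most $\pi k\varrho+\varrho^2<1/8$. Consequently, the event

$$\mathcal G=\{U\ge(64k)^{-2}\text{ on }\mathbb T\}$$

has probability at least $7/8$.

By Cauchy–Schwarz, $|\tilde r|^2\le|\tilde r_1|^2+|\tilde r_2|^2$. Integrating $1/U(\omega)$ over $[(64k)^{-2},1]$, we obtain for each $\omega$

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{|\tilde r(\omega)|^2}{|q(\omega)|^2}\Big]\le2\ln(64k)\ \mathbb E\,\frac{|\tilde r_1(\omega)|^2+|\tilde r_2(\omega)|^2}{|q_1(\omega)|^2+|q_2(\omega)|^2}. \tag{8}$$

Let $D=\mathbb E|q(\omega)|^2$. Write $\tilde r_j(\omega)=c\,q_j(\omega)+h_j$, where $h_j$ is a centered Gaussian of variance $\sigma^2$, independent of $q_1(\omega)$ and $q_2(\omega)$. The denominator on the right of (8) is $D$ times a $\mathrm{Gamma}(2,1)$ variable, whose reciprocal has mean one. The expectation on the right therefore equals

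$$|c|^2+\frac{2\sigma^2}{D}\le\frac{2\,\mathbb E|\tilde r(\omega)|^2}{D}.$$

Summing over $\omega$ gives $\mathbb E[\mathbf 1_{\mathcal G}\|e\|^2]\le4\ln(64k)\Phi(w)$. By Markov's inequality, the claimed bound fails with probability at most $1/8+1/4$. ∎

This completes the proof of Theorem 1. ∎

**Proof of Theorem 2.** If $T$ has rank at most $k$, we return its Carathéodory–Fejér decomposition. Otherwise we run Algorithm 2. The following lemma is proved at the end.

**Lemma 7.** *Step 2 of Algorithm 2 can be carried out in polynomial time.*

Column selection gives

$$0<J=\int\operatorname{dist}\big(v(z),\operatorname{span}\{v(\theta):\theta\in\Theta\}\big)^2d\mu(z)\le(k+1)\sum_{j>k}\lambda_j.$$

If $F\in\mathcal P_{n-1}$ vanishes on $\Theta$, then $|F(z)|$ is at most $\|F\|$ times the distance in this integral. Hence

$$\int|F|^2d\mu\le J\|F\|^2. \tag{9}$$

Put $W=10^4n^2J$ and $\lambda=\lambda_{\min}(T')\ge0$. By the definition of $\nu$, every $F\in\mathcal P_{n-1}$ satisfies

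$$\int|F|^2d\nu=\int|F|^2d\mu+W\sum_j|F(\xi_j)|^2-\lambda\|F\|^2. \tag{10}$$

Take $F$ of degree $n-1$ with roots $\Theta\cup\{\xi_1,\dots,\xi_m\}$. The left side of (10) is nonnegative, so (9) gives $\lambda\le J$.

Next apply (9) and (10) to $\ell_j$ and to $(z-\xi_j)\ell_j$. By Parseval their norms are at most $4$ and $8$, and the second polynomial vanishes at every decoy. We get

$$\Big|\int|\ell_j|^2d\nu-W\Big|\le16J,\qquad\int|z-\xi_j|^2|\ell_j|^2d\nu\le64J. \tag{11}$$

Let $I_j=\{z\in\mathbb T:|z-\xi_j|<1/(10n)\}$. Bernstein's inequality bounds $|\ell_j'|$ by $4n$ on the unit disc. Thus $|\ell_j|>0.6$ on $I_j$, while $|\ell_j|<0.4$ on $I_i$ for $i\ne j$. In particular, the arcs are disjoint.

If $\nu(I_j)=0$, then (11) would give $(W-16J)/(100n^2)\le64J$, contrary to the choice of $W$. So every arc contains an atom of $\nu$, and $\hat\nu$ has at most $n-1-m=k$ atoms.

Also by (11), $\nu(I_j)\le4(W+16J)\le5W$. Since

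$$T-T_{\hat\nu}=T_{\nu-\hat\nu}-W\sum_jv(\xi_j)v(\xi_j)^H+\lambda I,$$

every entry of this matrix has modulus at most $6mW+J=O(n^3J)$. This proves the first claim.

For the second, let $x_\circ\in\mathcal M_k$ attain $E=E(\mathcal M_k)$. Replace $y_0$ by its real part. This moves $y$ by at most $E$ and does not increase its distance from $x_\circ$.

Let $T(y)$ be the Hermitian Toeplitz matrix with first column $y$. The matrix $T(x_\circ)$ is PSD of rank at most $k$, and

$$\|T(y)-T(x_\circ)\|_{\mathrm{op}}\le2\|y-x_\circ\|_1\le2\sqrt n\,E.$$

Therefore $\sigma=\max(0,-\lambda_{\min}(T(y)))\le2\sqrt nE$, and the PSD matrix $T=T(y)+\sigma I$ has $\lambda_{k+1}\le4\sqrt nE$. Apply the first claim to $T$ and let $\hat x$ be the first column of $T_{\hat\nu}$. The total error is at most

$$E+\sigma+\sqrt n\cdot O(kn^3)\cdot4n^{3/2}E=O(kn^5)E.$$

*Proof of Lemma 7.* We use determinant exchange, as in the construction of barycentric spanners [22]. The polynomials in $\mathcal P_{n-2}$ that vanish on $\Theta$ form a space of dimension $m$. Evaluations at the $8n$-th roots of unity span its dual, which we identify with $\mathbb C^m$.

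Choose $m$ of these evaluation vectors greedily, each time taking one farthest from the span of the previous choices. In the resulting Gram–Schmidt basis, the $j$-th coordinate of every evaluation vector is bounded by the $j$-th pivot. So the chosen determinant is within a factor $m!$ of the largest one.

Let $\ell_j$ be the basis dual to the chosen points $\xi_j$. If $|\ell_j(z)|>2$ at a grid point $z$, replace $\xi_j$ by $z$. By Cramer's rule this more than doubles the modulus of the determinant, so there are $O(m\log m)$ exchanges.

At termination, $|\ell_j|\le2$ on the grid. Bernstein's inequality then gives $\max_{\mathbb T}|\ell_j|\le2+\frac\pi8\max_{\mathbb T}|\ell_j|$, and hence $\max_{\mathbb T}|\ell_j|\le4$. ∎

This completes the proof of Theorem 2. ∎

### A.2 Hardness

We reduce from Subset Sum. An instance consists of positive integers $g_1,\dots,g_M$, with $M\ge2$, and a positive target $S$. It is *solvable* if some subset of the $g_j$ sums to $S$. Put

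$$d=4M-1,\qquad N=3M,\qquad s=d+N.$$

A nonzero real polynomial is *real-rooted* if it has no non-real root.

We will choose small rational parameters $\rho,\beta,\eta$, in this order. The letter $K$ denotes a positive integer that is computable in polynomial time and may change from line to line. It may depend on parameters already fixed, but not on the one being chosen. All parameters therefore have polynomial bit length.

Both theorems rest on the following lemma, which we prove last.

**Lemma 8.** *One can compute in polynomial time a linear functional $L$ on $\mathcal P_{s-1}$, with rational values $L(\theta^j)$, and a rational $\beta>0$ with the following properties.*

1. *If the instance is solvable, there are $\theta_1,\dots,\theta_d\in[0,M+1]$ and real $c_1,\dots,c_d$ such that $\sum_l|c_l|\le1/\beta$ and $L(f)=\sum_lc_lf(\theta_l)$ for all $f\in\mathcal P_{s-1}$.*
2. *Otherwise, every real-rooted $p\in\mathcal P_d$ satisfies $\max_{0\le j<N}|L(\theta^jp)|\ge\beta\|p\|_1$.*

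**Proof of Theorem 3.** Set

$$R=d^{\lceil1/\varepsilon\rceil},\qquad k=Rd,\qquad n=\max\{k^C,\ R(s+d+1)\}.$$

Then $k^{1-\varepsilon}<R$, so $k'<R(d+1)$. The points $\zeta_b=(b+i)/(b-i)\in\mathbb T$, for $b=1,\dots,R$, have pairwise distances at least $R^{-2}$.

Extend $L$ to power series by discarding the terms of degree at least $s$, and define

$$y_t=\sum_{b=1}^R\zeta_b^t\,L(e^{i\eta t\theta})\in\mathbb Q(i). \tag{12}$$

Suppose first that the instance is solvable. Take $x_t=\sum_{b,l}c_l(\zeta_be^{i\eta\theta_l})^t$, which lies in $\mathcal F_k$ and has real amplitudes. Taylor's theorem gives $|y_t-x_t|\le R\beta^{-1}(\eta n(M+1))^s$. Hence

$$\|y-x\|\le\Delta:=nR\beta^{-1}(n(M+1))^s\,\eta^s.$$

Now suppose that the instance is not solvable, and let $x\in\mathcal F_{k'}$. We construct a polynomial that annihilates $x$ but not $y$.

The open discs of radius $R^{-2}/2$ around the $\zeta_b$ are disjoint. One of them, centered at $\zeta_{b_0}$, therefore contains at most $d$ nodes of $x$. Call these nodes *inner*. Multiplying $x_t$ and $y_t$ by $\bar\zeta_{b_0}^t$, we may assume that $\zeta_{b_0}=1$. Let

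$$G(z)=\prod_\xi\frac{z-\xi}{1-\xi},$$

where $\xi$ runs once over each non-inner node of $x$, and $s$ times over each $\zeta_b\ne1$. Then $G(1)=1$ and $\|G\|_1\le(4R^2)^n$.

Put $\phi(z)=(z-1)/(i\eta)$ and $\psi(z)=(z+1)/2$. The ratio $\phi/\psi$ is real on $\mathbb T\setminus\{-1\}$. So there is a real-rooted $p\in\mathcal P_d$, with $\|p\|_1=1$, that vanishes at the value of $\phi/\psi$ at every inner node. By Lemma 8, some $f=\theta^jp\in\mathcal P_{s-1}$ has $|L(f)|\ge\beta$. Define

$$H=G\,\psi^{s-1}f(\phi/\psi).$$

This is a polynomial of degree at most $Rs-1+k'<n$, and $\|H\|_1\le K\eta^{-(s-1)}$. It vanishes at all nodes of $x$, so $\sum_tH_tx_t=0$. On the other hand, (12) gives

$$\sum_tH_ty_t=\sum_bL\big(H(\zeta_be^{i\eta\theta})\big)=L\big(H(e^{i\eta\theta})\big).$$

The last equality holds because $H$ has a zero of order at least $s$ at every $\zeta_b\ne1$.

Under the substitution $z=e^{i\eta\theta}$, the power series of $\phi$, $\psi$ and $G$ differ from $\theta$, $1$ and $1$ by at most $K\eta$ in the norm $\|\cdot\|_1$. This norm is submultiplicative. Consequently $|L(H(e^{i\eta\theta}))-L(f)|\le K\eta$, which is at most $\beta/2$ for small $\eta$. We conclude that

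$$\|y-x\|\ge\frac{|\sum_tH_t(y_t-x_t)|}{\|H\|_1}\ge\frac{\eta^{s-1}}K.$$

Since $\Delta\le K\eta^s$, a choice of $\eta$ with polynomially many bits makes the right side exceed $2^{n^C}\Delta$. ∎

*Remark.* The same gap holds in continuous time, in the norm of $L^2[0,n]$, when (12) is read for real $t$. The upper bound is pointwise. For the lower bound, apply the argument to the samples at times $t_0,t_0+1,\dots,t_0+n-1$ and integrate over $t_0\in[0,1]$. The shift multiplies each argument of $L$ by a unimodular constant and by $e^{i\eta t_0\theta}$, which the error term $K\eta$ absorbs.

**Proof of Theorem 4.** Take $n=s$, $k=d$ and $y_t=L(f_t)$, where

$$f_t=(1+i\theta)^t(1-i\theta)^{s-1-t}.$$

If the instance is solvable, Lemma 8 shows that $y\in\mathcal F_d$, with nodes $(1+i\theta_l)/(1-i\theta_l)$.

Conversely, let $y\in\mathcal F_d$. The $f_t$ form a basis of $\mathcal P_{s-1}$. Hence $L$ is a linear combination of at most $d$ functionals, one for each node. A node other than $-1$ corresponds to evaluation at a real point. The node $-1$ corresponds to the coefficient of $\theta^{s-1}$.

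Let $p$ be the monic polynomial whose roots are these real points. If the node $-1$ occurs, then $\deg p\le d-1$, so $\theta^jp$ has degree at most $s-2$ for $j<N$. In either case $L(\theta^jp)=0$ for all $j<N$. By Lemma 8, the instance is solvable. ∎

**Proof of Lemma 8.** Put

$$\kappa=\frac1{4\sum_jg_j},\qquad\tau=\kappa(\kappa/11)^d,\qquad\delta=\tau/8,$$

and define the cubics

$$P(u)=2(u-1)\big((u-1)^2-\delta^2\big),\qquad Q(u)=(u+1)\big((u+1)^2-\delta^2\big),\qquad D=P-Q.$$

The polynomials $Q$ and $D$ are monic and coprime. For $j=1,\dots,M$, let

$$Q_j(\theta)=\rho^3Q\big((\theta-j)/\rho\big),\qquad D_j(\theta)=\rho^3D\big((\theta-j)/\rho\big).$$

For $c\in\mathbb R$ and $a\in\mathbb R^M$, set

$$p_{c,a}=\sum_{j=1}^Mg_j\,(cQ_j+a_jD_j)\prod_{l\ne j}(\theta-l)D_l\ \in\mathcal P_d,\qquad 
\mathcal V=\Big\{p_{c,a}:\ \sum_jg_ja_j=cS\Big\}.$$

We examine $p_{c,a}$ near $\theta=j$. Let $\gamma_j=g_j\prod_{l\ne j}(j-l)^4\ge1$. At $\theta=j+\rho u$, every summand except the $j$-th contains the factor $\rho^4uD(u)$. In the $j$-th summand, each factor $(\theta-l)D_l$ is within $K\rho$ of $(j-l)^4$ for bounded $u$. Therefore, when $|c|\le1$, all $|a_l|\le1$, and $u\in\mathbb C$ satisfies $|u|\le4$,

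$$\Big|\frac{p_{c,a}(j+\rho u)}{\rho^3\gamma_j}-a_jP(u)-(c-a_j)Q(u)\Big|\le K\rho. \tag{13}$$

Fix $\rho<1/8$ so small that the right side is at most $\delta^3/4$, and that the roots of each $D_j$ are at distance less than $1/2$ from $j$.

*Construction of $L$.* Let $A=\prod_jD_j$, which has degree $N$. Let $B=p_{1,a^0}$, where $a^0_j=S/\sum_lg_l$. Then $B\in\mathcal V$ has degree $d$, with leading coefficient $S+\sum_jg_j$.

At a root of $D_j$, only the $j$-th summand of $B$ survives, and it is nonzero. Thus $A$ and $B$ are coprime.

We have $p_{0,a}=A\sum_jg_ja_j\prod_{l\ne j}(\theta-l)$. The products in this sum form a basis of $\mathcal P_{M-1}$, and the coefficient of $\theta^{M-1}$ in the sum is $\sum_jg_ja_j$. Working with real polynomials, we obtain

$$\mathcal V=\mathbb RB+A\,\mathcal P_{M-2}.$$

Define $L(f)$ to be the coefficient of $\theta^{d-1}$ in the remainder of $fA^{-1}$ modulo $B$. This is computable in polynomial time. We claim that, for real $p\in\mathcal P_d$,

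$$L(\theta^jp)=0\ \text{ for all }0\le j<N\quad\Longleftrightarrow\quad p\in\mathcal V. \tag{14}$$

Let $r$ be the remainder of $pA^{-1}$ modulo $B$. If $\deg r\le d-1-N=M-2$, then all the values $L(\theta^jp)$ in (14) vanish. Otherwise, the value at $j=d-1-\deg r<N$ is the leading coefficient of $r$, which is nonzero. Finally, $\deg r\le M-2$ holds exactly when $p\in\mathbb RB+A\mathcal P_{M-2}$. This proves (14).

*Solvable instances.* Let $a\in\{0,1\}^M$ be a solution, and put $p=p_{1,a}\in\mathcal V$. The cubic in (13) is then $P$ or $Q$.

Consider the four points at offsets $-2\delta,-\delta/2,\delta/2,2\delta$ from the middle root of this cubic. Its signs there are $-,+,-,+$, and its modulus is at least $3\delta^3/8$. By (13), $p$ has the same signs at the corresponding points near $j$.

Hence $p$ alternates in sign along $4M$ increasing points of $[0,M+1]$. It therefore has degree $d$ and $d$ distinct roots $\theta_l$ in this interval.

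Divide $f\in\mathcal P_{s-1}$ by $p$. The quotient has degree less than $N$, so by (14), $L(f)$ equals the value of $L$ on the remainder. Lagrange interpolation gives $L(f)=\sum_lc_lf(\theta_l)$, where $c_l$ is the value of $L$ on the $l$-th Lagrange polynomial.

The coefficients of $p$ are rationals of polynomial bit length. Distinct roots of such a polynomial are at least $1/K$ apart [23]. Thus $\sum_l|c_l|\le K$, and part 1 holds for every $\beta\le1/K$.

*Unsolvable instances.* Suppose that $p\in\mathcal P_d$ is real-rooted, that $\|p\|_1=1$, and that $|L(\theta^jp)|<\beta$ for all $j<N$. We show that, for a suitable $\beta$, the instance is then solvable.

The map $p\mapsto(L(\theta^jp))_{j<N}$ has kernel $\mathcal V$ and a rational matrix of polynomial bit length. Its smallest nonzero singular value is thus at least $1/K$. So some $p_{c,a}\in\mathcal V$ satisfies $\|p-p_{c,a}\|_1\le K\beta$.

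For small $\beta$ we have $\|p_{c,a}\|_1\ge1/2$, which forces $\max(|c|,|a_1|,\dots,|a_M|)\ge1/K$. Rescale both polynomials so that this maximum equals one. Their distance is still at most $K\beta$.

Fix $j$, put $b_j=c-a_j$, and define

$$F(u)=\frac{p(j+\rho u)}{\rho^3\gamma_j},\qquad F_0(u)=2a_j(u-1)^3+b_j(u+1)^3.$$

For $|u|\le4$, setting $\delta$ to zero changes $a_jP+b_jQ$ by at most $20\delta^2$. Together with (13), this gives

$$|F(u)-F_0(u)|\le20\delta^2+\delta^3/4+K\beta\le\tau, \tag{15}$$

where we now fix $\beta$ small enough for the last inequality and all earlier requirements.

We claim that $\min(|a_j|,|b_j|)\le\kappa$. Suppose not. Since $|a_j|\le1$ and $|b_j|\le2$, the real cube root $\sigma$ of $-b_j/(2a_j)$ satisfies $\kappa\le|\sigma|\le1/\kappa$. Put $\chi=\sigma e^{2\pi i/3}$ and $u_0=(1+\chi)/(1-\chi)$. Then $F_0(u_0)=0$. From $|1-\chi|^2=1+\sigma+\sigma^2\ge3/4$ we obtain

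$$|u_0|<4,\qquad|\operatorname{Im}u_0|=\frac{\sqrt3\,|\sigma|}{1+\sigma+\sigma^2}\ge\frac\kappa2.$$

Every root $\vartheta$ of $F$ is real, so

$$|1-\vartheta|\le|u_0-\vartheta|+5\le\frac{11}\kappa\,|u_0-\vartheta|.$$

Multiplying over the at most $d$ roots and using (15), we find

$$|F(1)|\le(11/\kappa)^d|F(u_0)|\le(11/\kappa)^d\tau=\kappa.$$

But (15) also gives $|F(1)|\ge8|b_j|-\tau>7\kappa$. This contradiction proves the claim.

Thus for each $j$ there is $\epsilon_j\in\{0,1\}$ with $|a_j-c\epsilon_j|\le\kappa$. The normalization then forces $|c|\ge1-\kappa\ge3/4$. Since $\sum_jg_ja_j=cS$,

$$|c|\,\Big|\sum_jg_j\epsilon_j-S\Big|\le\kappa\sum_jg_j=\frac14.$$

The integer $\sum_jg_j\epsilon_j-S$ must therefore vanish, so the instance is solvable. This proves part 2 and completes the proof of Lemma 8. ∎
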